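\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bfz}{\mathbf z}
\newcommand{\bfc}{\mathbf c}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Joint Optimization of Hierarchical Hash Codes\\ via Flow Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchical hash code addresses $d^k$ buckets with $dk$ activations. Jeong,
Kim and Song proved that one level of such a code can be optimized exactly by
minimum cost flow once the earlier levels are frozen. We optimize all $k$ levels
together. For codes that select one bucket, we give a deterministic algorithm
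that runs in time polynomial in $d$, $k$ and the number $n$ of classes. For fixed
depth and penalty weights, its additive error is $O(d)$ with two levels and
$O(d\log d)$ with more, and it finds the optimal value to within $O(d)$. Level by
level optimization can lose $\Omega(n^2)$, and general duality gap bounds give
$O(\min\{n,d^k\})$. Our error bound vanishes on a family of problems that
includes the single level problem. We also classify the joint problem for every
fixed depth, sparsity and choice of weights. Unless $\mathrm P=\mathrm{NP}$, the
least additive error with which its value can be computed in polynomial time is
$0$, $\Theta(d)$ or $\Theta(d^k)$, according to an explicit rule.
\end{abstract}

\section{Introduction}
Similarity search with a learned embedding is fast when a query needs to visit
only a few buckets of a hash table. Jeong and Song \cite{js} learn the embedding
and the table together. In each mini-batch they assign sparse binary codes to the
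classes, rewarding large activations and penalizing classes that share a bit.
Jeong, Kim and Song \cite{jks} place the buckets at the leaves of a tree with
depth $k$ and branching factor $d$, which makes the table exponentially larger
than the output layer.

The objective of \cite{jks} couples all levels of the tree, but its main theorem
concerns a single level. It says that, for class mean embeddings and with the
earlier levels fixed, the best codes at the next level come from a minimum cost
flow. The levels are then solved one after another, in a cascade. This gives no
guarantee for the complete code. Section~\ref{sec:examples} shows that the
cascade can lose $\Omega(n^2)$ on $n$ classes, which is the order of the entire
penalty.

Here we treat the complete code. We solve one relaxation for all levels, show that
its fractional part consists of $O(dk)$ paths however large the table is, and
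round these paths with few cuts that are well spread over the tree. The resulting
error is governed by the number of activations instead of the number of classes
or buckets (Theorem~\ref{thm:main}). The theorem of \cite{jks}, for every
sparsity, is a special case in which our error bound is zero.

We then show how far any polynomial time method can go
(Theorem~\ref{thm:tri}). We determine exactly when the joint problem is
tractable, and the order of the best error for its value in every other case. The
codes we compute attain that order too, except for a factor $\log d$ that can
appear when $k\ge3$.

\section{Related works}
The flow formulation, including the use of parallel arcs of increasing cost for a
quadratic penalty, comes from \cite{js,jks}. More generally, Cooper and
\v{Z}ivn\'y \cite{cz} minimize convex functions of the loads of a cross-free
family of assignments by convex cost flow. Applied to the joint problem, their
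method needs all $d^k$ codes to be listed, and it does not cover the
orthogonality penalties that cut across the tree. Faster flow algorithms
\cite{chen,wice} accelerate each step of the cascade but do not reduce its error.

For separable problems with coupling constraints, the Shapley--Folkman lemma
bounds the duality gap in terms of the number of constraints \cite{ae,ub}.
Together with independent rounding, as used for quadratic objectives in
\cite{skutella}, it gives error $O(\min\{n,d^k\})$ for the joint problem. This is
the best guarantee we know how to obtain directly from earlier work, and we
include its short proof. We show that it is optimal in terms of $d$ when a code
selects several buckets, and improve it when a code selects one.

The closest rounding methods concern matchings with side constraints. Alternating
cycles are cut by topological arguments in \cite{gz,grsz} to meet a constant
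number of budgets, and \cite{fair} rounds bipartite $b$-matchings with a
logarithmic loss in each of many color constraints. These methods may discard
edges. In our problem every class must receive a code, and the errors of all cuts
in a subtree are added and then squared, so the positions of the cuts matter as
well as their number. Our algorithm adapts the interval halving scheme of Alon
and Graur \cite{ag} for necklace splitting, with extra equations in the style of
Beck and Fiala \cite{bf}. Our bound on the optimal value uses the sphere of sign
functions of Hobby and Rice \cite{hr} and a dyadic induction as in
\cite{sw,lsv}. What we add to both is control of where the cuts fall in the tree.

\section{Problem formulation}\label{sec:form}
There are $n$ classes and $k\ge2$ levels. Write $[d]=\{1,\dots,d\}$ for the set
of \emph{symbols}. Class $p$ has a score vector $\bfc_p^v\in\mathbb Q^d$ at level
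$v$, which in \cite{jks} is its mean embedding. Its code consists of vectors
$\bfz_p^1,\dots,\bfz_p^k\in\{0,1\}^d$, with $\|\bfz_p^v\|_1=1$ for $v<k$ and
$\|\bfz_p^k\|_1=k_s\le d$. Given nonnegative rational weights
$\alpha_2,\dots,\alpha_k$ and $\beta_1,\dots,\beta_k$, we minimize
\begin{equation}\label{eq:F}
F(\bfz)=\underbrace{-\sum_{v,p}(\bfc_p^v)^\top\bfz_p^v}_{\text{unary term }U(\bfz)}
+\underbrace{\sum_{v=2}^k\alpha_v\sum_{p\ne p'}(\bfz_p^v)^\top\bfz_{p'}^v
 \prod_{w<v}\one(\bfz_p^w=\bfz_{p'}^w)}_{\text{sibling penalties}}
+\underbrace{\sum_{v=1}^k\beta_v\sum_{p\ne p'}(\bfz_p^v)^\top\bfz_{p'}^v}_{\text{orthogonality penalties}},
\end{equation}
where the pairs $(p,p')$ are ordered. This is Equation~(2) of \cite{jks} with each
class represented by its mean, and with weights that may vary by level. Let $\OPT$
be the minimum. Two parameters appear in our bounds:
\[
W=\sum_{v=2}^k\alpha_v+\sum_{v=1}^k\beta_v,\qquad
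D=d\cdot|\{v\ge2:\beta_v>0\}|\le(k-1)d .
\]

Theorem~1 of \cite{jks} concerns the following \emph{single level problem}. The
classes are partitioned into sibling groups, with $p$ in group $r(p)\in[n]$, and
one minimizes
\begin{equation}\label{eq:single}
-\sum_p\bfc_p^\top\bfz_p+\alpha\sum_{p\ne p',\,r(p)=r(p')}\bfz_p^\top\bfz_{p'}
+\beta\sum_{p\ne p'}\bfz_p^\top\bfz_{p'}
\end{equation}
over $\bfz_p\in\{0,1\}^d$ with $\|\bfz_p\|_1=k_s$. That theorem solves
\eqref{eq:single} exactly in polynomial time for all $\alpha,\beta\ge0$.

We rewrite \eqref{eq:F} in terms of loads. The nodes of the hash tree at depth $v$
are the words in $[d]^v$. A code uses one node at each depth $v<k$, and $k_s$
leaves. Give a node $u$ the weight $w_u=\beta_1$ at depth $1$, and $w_u=\alpha_v$
at depth $v\ge2$. A \emph{color} is a pair $(v,q)$ with $v\ge2$, $\beta_v>0$ and
$q\in[d]$. It has weight $\beta_v$, and class $p$ uses it if $\bfz_p^v[q]=1$.
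There are $D$ colors. A \emph{resource} $e$ is a non-root node or a color, and its
load $N_e(\bfz)$ is the number of classes that use it. Then
\begin{equation}\label{eq:load}
F(\bfz)=U(\bfz)+\sum_e w_e\,\varphi(N_e(\bfz)),\qquad \varphi(N)=N(N-1).
\end{equation}
The load of $(v,q)$ is the total load of the depth $v$ nodes that end in $q$.

We can \emph{confine} a class to a list of symbols at a level by giving all other
symbols the score $-\Gamma$, where $\Gamma$ exceeds the range of the rest of the
objective. If the lists admit a code, then every minimizer respects them.

\section{Methods}
Sections~\ref{sec:relax} and~\ref{sec:round} assume $k_s=1$, so that a code is a
leaf. Section~\ref{sec:tri} treats all sparsities. Polynomial time means
polynomial in $n$, $d$, $k$ and the bit length of the data.

\subsection{Relaxing the joint problem}\label{sec:relax}
Without colors, \eqref{eq:load} is a flow problem on a network of exponential
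size, and only a small part of the network has to be built.

\begin{lemma}\label{lem:tree}
If $D=0$, a minimizer of $F$ can be found by $n$ minimum cost flow computations on
networks of polynomial size.
\end{lemma}
\begin{proof}See Section A.1 of the supplementary material.\end{proof}

Now suppose $D\ge1$. A \emph{fractional code} $x$ gives each class $p$ a
probability distribution $x(p,\cdot)$ on the leaves. The functions $U$ and $N_e$
extend linearly to fractional codes. Let $\varphi_j(N)=2jN-j(j+1)$ be the chord of
$\varphi$ through $j$ and $j+1$, so that
\begin{equation}\label{eq:chord}
\varphi(N)=\varphi_j(N)+(N-j)(N-j-1).
\end{equation}
The convex function $\hat\varphi=\max_{0\le j\le n}\varphi_j$ equals $\varphi_j$ on
$[j,j+1]$. On $[0,n]$ it is at least $\varphi$, with equality at the integers. Put
$\hat F(x)=U(x)+\sum_ew_e\hat\varphi(N_e(x))$.

\begin{lemma}\label{lem:lp}
A fractional code $x^0$ with support of polynomial size and $\hat F(x^0)\le\OPT$
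can be computed in polynomial time.
\end{lemma}
\begin{proof}See Section A.2.\end{proof}

Set $\lambda=\hat F(x^0)$ and $f_e=\lfloor N_e(x^0)\rfloor$, and define the affine
function $L(x)=U(x)+\sum_ew_e\varphi_{f_e}(N_e(x))$. Let $x^*$ be an optimal vertex
of the following linear program over fractional codes:
\begin{equation}\label{eq:vertex}
\begin{aligned}
\text{minimize } L(x)\quad\text{subject to}\quad
&\operatorname{supp}x\subseteq\operatorname{supp}x^0,\\
&f_u\le N_u(x)\le f_u+1\ \text{ for all non-root nodes }u,\\
&N_e(x)=N_e(x^0)\ \text{ for all colors }e .
\end{aligned}
\end{equation}
Only the leaves in the support and their ancestors matter, so the program has
polynomial size. Since $x^0$ is feasible, $L(x^*)\le L(x^0)=\lambda$.

Many classes may be fractional in $x^*$, but they are arranged in few sequences.
For a vector $J$ indexed by the leaves, let $J_u$ be the sum of its entries in the
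subtree of $u$. Let $\one_a$ be the unit vector of the leaf $a$.

\begin{lemma}\label{lem:structure}
In polynomial time, the fractional classes of $x^*$ can be divided into at most
$2D$ \emph{exceptional} classes and disjoint sets called \emph{switches}, and the
switches can be arranged in at most $3D$ nonempty sequences called \emph{chains},
so that the following hold.
\begin{enumerate}
\item[(a)] Each class $p$ in a switch is supported on two leaves
$\ell_p^0,\ell_p^1$. Given a value $\theta_i\in[0,1]$ for each switch $i$, obtain
$x(\theta)$ from $x^*$ by putting mass $\theta_i$ on $\ell_p^1$ and $1-\theta_i$ on
$\ell_p^0$ for all $p$ in switch $i$. Then $x^*=x(\theta^*)$ for a vector
$\theta^*$ that is constant on each chain.
\item[(b)] Each switch $i$ has leaves $a_i,b_i$ such that, with
$t=\theta-\theta^*$, passing from $x^*$ to $x(\theta)$ changes the leaf loads by
$\sum_it_i(\one_{b_i}-\one_{a_i})$.
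\item[(c)] Let $a_i^+=a_{i'}$ if $i'$ follows $i$ in its chain, and $a_i^+=b_i$ if
$i$ is last. Define $J(t)=\sum_it_i(\one_{a_i^+}-\one_{a_i})$. Then
$N_u(x(\theta))-J(t)_u\in[f_u,f_u+1]$ for every $\theta$ and every non-root node
$u$.
\item[(d)] The number of switches exceeds the number of chains by at most
$\min\{n,d^{k-1}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Section A.3.\end{proof}

The sum $J(t)$ telescopes wherever $t$ is constant along a chain, so it records
only the ends of the chains and the places where they are cut. We measure it by
$\Q(J)=\sum_uw_uJ_u^2$, summed over the non-root nodes. Order the leaves
lexicographically, and let $\|J\|_*$ be the largest absolute value of a prefix sum
of $J$. The leaves of a subtree form an interval, so $|J_u|\le2\|J\|_*$. At each
depth, $\sum_u|J_u|\le\|J\|_1$. Hence
\begin{equation}\label{eq:Q}
\Q(J)\le 2W\,\|J\|_*\,\|J\|_1 .
\end{equation}
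Let $M(t)\in\mathbb R^D$ and $g(t)\in\mathbb R$ be the changes in the color loads
and in $L$ from $x^*$ to $x(\theta^*+t)$. Both extend to linear maps of $t$. Put
\[
\Phi(t)=g(t)+2\Q(J(t)),
\]
and call $\theta$ \emph{balanced} if its entries lie in $[0,1]$ and
$M(\theta-\theta^*)=0$.

\subsection{Optimizing all levels together}\label{sec:round}
Let $R=\max\{0,\lceil\log_2(\min\{n,d^{k-1}\}/D)\rceil\}$, with $R=0$ if $D=0$.
Note that $R\le\lceil(k-2)\log_2d\rceil$. In particular, $R=0$ when $k=2$.

\begin{thm}\label{thm:main}
Let $k_s=1$. A deterministic polynomial time algorithm returns codes $\bfz$ and a
number $\lambda$ such that
\[
\lambda\le\OPT\le F(\bfz)\le\lambda+(12+128R)\,WD
\qquad\text{and}\qquad \OPT\le\lambda+388\,WD .
\]
\end{thm}

\begin{proof}
If $D=0$, use Lemma~\ref{lem:tree} and set $\lambda=F(\bfz)$. Otherwise take
$\lambda$ from Section~\ref{sec:relax}, so that $\lambda\le\OPT$. We claim that if
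$\theta=\theta^*+t$ is balanced and has $m$ fractional entries, then there are
codes $\bfz$ with
\begin{equation}\label{eq:finish}
F(\bfz)\le\lambda+\Phi(t)+2W(m+2D),
\end{equation}
and that they can be found in polynomial time when $\theta$ is given and rational.

Put $y_u=N_u(x(\theta))-J(t)_u$ for nodes and $y_e=N_e(x(\theta))$ for colors. By
Lemma~\ref{lem:structure}(c) and balance, $y_e\in[f_e,f_e+1]$ for every resource.
If an integer $N$ is at distance $j$ from this interval, then $j$ is an integer
and
\[
(N-f_e)(N-f_e-1)=j(j+1)\le2j^2\le2(N-y_e)^2 .
\]
By \eqref{eq:load} and \eqref{eq:chord}, all codes therefore satisfy
\[
F(\bfz)\le\Psi(\bfz):=L(\bfz)+2\sum_ew_e(N_e(\bfz)-y_e)^2 .
\]

Make the following independent choices. Set each fractional switch $i$ to $1$ with
probability $\theta_i$ and to $0$ otherwise, and draw the leaf of each exceptional
class $p$ from $x^*(p,\cdot)$. The resulting codes have mean $x(\theta)$, so
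\[
\E\Psi=L(x^*)+g(t)+2\Q(J(t))+2\sum_ew_e\Var N_e .
\]
Up to a constant vector, each choice contributes to the loads as a single random
leaf does. For a switch this leaf is $a_i$ or $b_i$, by
Lemma~\ref{lem:structure}(b). The variance of an indicator is at most its mean,
and the resources used by one leaf have total weight $W$. So each of the at most
$m+2D$ choices adds at most $W$ to $\sum_ew_e\Var N_e$, and $\E\Psi$ is at most
the right side of \eqref{eq:finish}. As $\Psi$ is quadratic, its conditional
expectations can be computed in polynomial time. Fixing the choices one at a time
without increasing them proves the claim.

The vector from Lemma~\ref{lem:halve} below now gives codes with
$F(\bfz)\le\lambda+128RWD+12WD$. The vector from Lemma~\ref{lem:exist} gives
$\OPT\le\lambda+360WD+28WD$.
\end{proof}

\begin{lemma}\label{lem:halve}
A balanced $\theta$ with at most $4D$ fractional entries and
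$\Phi(\theta-\theta^*)\le128RWD$ can be computed in polynomial time.
\end{lemma}
\begin{proof}See Section B.1.\end{proof}

\begin{lemma}\label{lem:exist}
There exists a balanced $\theta$ with at most $12D$ fractional entries and
$\Phi(\theta-\theta^*)\le360WD$.
\end{lemma}
\begin{proof}See Section B.2.\end{proof}

Theorem~\ref{thm:main} contains the theorem of \cite{jks} for every sparsity. Given
an instance of \eqref{eq:single}, use three levels and $\max\{d,n\}$ symbols.
Replace class $p$ by $k_s$ copies, each confined to the words $(q,r(p),p)$ with
$q\in[d]$ and scored by $\bfc_p[q]$. Set $\beta_1=\beta$, $\alpha_2=\alpha$ and
$\beta_2=\beta_3=0$. Take $\alpha_3$ so large that the copies of a class choose
distinct $q$ in every minimizer. On such codes $F$ equals \eqref{eq:single}. Since
$D=0$, the solution is exact.

\subsection{The best possible error}\label{sec:tri}
The \emph{scope} of a penalty with positive weight is the set of levels it reads:
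$[v]$ for $\alpha_v>0$, and $\{v\}$ for $\beta_v>0$. Let $h$ be the largest $v$
with $\alpha_v>0$, or $h=1$ if there is none. The weights are \emph{nested} if the
scopes contained in $[h]$ are totally ordered by inclusion.

\begin{thm}\label{thm:tri}
Fix $k\ge2$, $k_s\ge1$ and the weights. Let $n$, $d$ and the scores be the input.
\begin{enumerate}
\item[(a)] Suppose that $k_s=1$ or $\alpha_k=0$, and that the weights are nested.
Then $F$ can be minimized exactly in polynomial time.
\item[(b)] Suppose that $k_s=1$ or $\alpha_k=0$, and that the weights are not
nested. In polynomial time one can compute $\OPT$ to within $O(d)$, and codes with
error $O(d)$ if $h=2$ and $O(d\log d)$ otherwise. For some $\varepsilon>0$,
computing $\OPT$ to within $\varepsilon d$ is NP-hard.
\item[(c)] Suppose that $k_s\ge2$ and $\alpha_k>0$. Codes with error at most
$k_sW\min\{n,d^k\}$ can be computed in polynomial time. For some $\varepsilon>0$,
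computing $\OPT$ to within $\varepsilon d^k$ is NP-hard.
\end{enumerate}
\end{thm}

\begin{proof}
In (a) and (b), no penalty links a level $v>h$ to another level. Each such level is
an instance of \eqref{eq:single} and is solved exactly. The same holds for level
$1$ if $h=1$. For $h\ge2$, the levels $1,\dots,h$ carry one symbol each, so
Theorem~\ref{thm:main} applies to them. This gives the upper bounds in (b).

If the weights are nested, at most one $j\le h$ has $\beta_j>0$, and this $j$ lies
in the scope of every sibling penalty. Exchanging levels $1$ and $j$ leaves all
sibling penalties unchanged and produces an instance with $D=0$. If there is no
such $j$, then $D=0$ already. This proves (a).

The upper bound in (c) is the standard Shapley--Folkman argument, and it holds for
any sparsity and weights. As $k$ and $k_s$ are fixed, a class has polynomially many
codes, and we minimize $\hat F$ over distributions on them by linear programming.
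The $d^k$ leaf loads determine all loads. Keep them fixed and move to a vertex that
minimizes $U$. There are $n+d^k$ equations, so at most $\min\{n,d^k\}$ classes are
fractional. Round these independently. We have
$\E\varphi(N_e)=\varphi(\E N_e)+\Var N_e\le\hat\varphi(\E N_e)+\Var N_e$, and each
fractional class adds at most $k_sW$ to $\sum_ew_e\Var N_e$. Conditional
expectations remove the randomness.

The hardness statements are Lemmas~\ref{lem:hard1} and~\ref{lem:hard2}.
\end{proof}

\begin{lemma}\label{lem:hard1}
In case (b), computing $\OPT$ to within $\varepsilon d$ is NP-hard for some
$\varepsilon>0$.
\end{lemma}
\begin{proof}See Section C.1.\end{proof}

\begin{lemma}\label{lem:hard2}
In case (c), computing $\OPT$ to within $\varepsilon d^k$ is NP-hard for some
$\varepsilon>0$.
\end{lemma}
\begin{proof}See Section C.2.\end{proof}

The lower bounds also apply to finding codes, because $F(\bfz)$ is an estimate of
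$\OPT$. When all weights are positive, $k_s=1$ falls under (b) and $k_s\ge2$ under
(c).

\section{Implementation details}
\begin{algorithm}[H]
\caption{Joint optimization for $k_s=1$}\label{alg}
\begin{algorithmic}[1]
\STATE If $D=0$, return the minimizer from Lemma~\ref{lem:tree} and its value.
\STATE Compute $x^0$ by Lemma~\ref{lem:lp} and set $\lambda=\hat F(x^0)$.
\STATE Find an optimal vertex $x^*$ of \eqref{eq:vertex} and extract its chains.
\STATE Divide the chains into at most $4D$ blocks of at most $2^R$ switches.
\FOR{$r=1,\dots,R$}
\STATE Shift the blocks by the linear program of Section B.1, and halve those
that remain fractional.
\ENDFOR
\STATE Round the remaining switches and the exceptional classes by conditional
expectations of $\Psi$.
\STATE Return the codes and $\lambda$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Running time.} Algorithm~\ref{alg} stores polynomially many nodes
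and never lists the $d^k$ buckets. Step~2 uses the ellipsoid method. When $d^k$ is
small, one can instead minimize $\hat F$ by an explicit linear program.

\smallskip
\noindent\textbf{Certificate.} On each instance, $F(\bfz)-\lambda$ is an upper bound
on the error of the returned codes. Lemma~\ref{lem:exist} is used only to analyze
$\lambda$, and its vector is never computed.

\section{Comparison with the cascade}\label{sec:examples}
Our comparison is in the worst case. We report no experiments and make no claim
about retrieval accuracy. Fix positive weights and $k_s=1$, let $d\ge2$, and put
$\alpha=\sum_v\alpha_v$ and $\beta=\beta_1$. At level $1$, give every class the
score $2\beta n$ for symbol $1$ and $0$ for the others. Confine all deeper levels
to symbol $1$.

In the first step of the cascade, moving $m\ge1$ classes away from symbol $1$ loses
$2\beta nm$ in score and saves at most
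$\beta(\varphi(n)-\varphi(n-m))<2\beta nm$ in penalty. The cascade therefore sends
all classes to one leaf. In the joint objective, moving $m$ classes to symbol $2$
at level $1$ changes $F$ by
\[
2\beta nm-2(\alpha+\beta)m(n-m)=2(\alpha+\beta)m^2-2\alpha nm .
\]
Taking $m=\lfloor\alpha n/(2\alpha+2\beta)\rfloor$ shows that the cascade loses at
least $\alpha^2n^2/(2\alpha+2\beta)-O(1)$, even for $d=2$. Table~\ref{tab} collects
the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & $k=2$ & fixed $k\ge3$\\
\midrule
Cascade \cite{jks} & $\Omega(n^2)$ & $\Omega(n^2)$\\
Shapley--Folkman rounding & $O(\min\{n,d^2\})$ & $O(\min\{n,d^k\})$\\
Theorem~\ref{thm:main}, codes & $O(d)$ & $O(d\log d)$\\
Theorem~\ref{thm:main}, optimal value & $O(d)$ & $O(d)$\\
NP-hard to achieve (Theorem~\ref{thm:tri}) & $\varepsilon d$ & $\varepsilon d$\\
\bottomrule
\end{tabular}
\caption{Worst case additive error for \eqref{eq:F}, with $k_s=1$ and fixed
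positive weights.}\label{tab}
\end{table}

\section{Conclusion}
The flow theorem for one level of a hierarchical hash code extends to a polynomial
time algorithm for all levels. When each code selects one bucket, its error is
nearly linear in the branching factor and does not grow with the number of classes.
For every fixed depth, sparsity and choice of weights, we have found the order of
the best error for the optimal value, assuming $\mathrm P\ne\mathrm{NP}$. We leave
open whether the factor $\log d$ for the codes can be removed when three or more
levels are coupled, and what the best dependence on $k$ is.

\newpage
\section*{Supplementary material}
\section*{A. Proofs for the relaxation}
\subsection*{A.1 Proof of Lemma~\ref{lem:tree}}
For the first $j$ classes, consider the following network. Each class supplies one
unit, and the root demands $j$ units. Each class has an uncapacitated arc to every
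leaf, whose cost is minus its total score for that leaf. Each non-root node $u$ has
$n$ unit capacity arcs to its parent, with costs $2w_ui$ for $0\le i<n$. The
cheapest way to send $N$ units from $u$ to its parent costs $w_u\varphi(N)$. By
\eqref{eq:load}, integral minimum cost flows correspond to optimal codes for these
$j$ classes.

Suppose such a flow is known, starting from $j=0$. Call a node \emph{occupied} if
it is the root or has positive load. For each class $p\le j+1$ and each occupied
node $u$ with an unoccupied child, let $\ell(p,u)$ be a leaf of largest score for
$p$ among the leaves whose deepest occupied ancestor is $u$. It is found by taking
the best unoccupied child of $u$ and then the best symbol at every deeper level.
Keep the classes, these $O(n^2k)$ leaves, the occupied leaves, and all ancestors of
the kept leaves. We claim that this subnetwork contains an optimal flow for $j+1$
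classes.

Add class $j+1$ to the full residual network. No arc enters it, so there is still
no negative cycle. Augmenting by one unit along a shortest path from class $j+1$ to
the root then gives an optimal flow \cite[Ch.~9]{amo}. All arcs at an unoccupied
node carry zero flow. So whenever the path visits unoccupied nodes, it goes from
some class $p$ to an unoccupied leaf and climbs to the deepest occupied ancestor
$u$ of that leaf. Replace this part by the route through $\ell(p,u)$, using the
tree arcs of cost zero. The cost does not increase. After all replacements we have
a walk in the subnetwork. Deleting its cycles, which have nonnegative cost, leaves
a shortest path. This proves the claim, so one flow computation on the subnetwork
takes us from $j$ to $j+1$. \qed

\subsection*{A.2 Proof of Lemma~\ref{lem:lp}}
Let $F_0$ be $F$ without the color terms. In this proof $e$ ranges over the colors.
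Consider the linear program with a variable $\mu_{\bfz}\ge0$ for each assignment of
codes to all classes, and a free variable $y_e$ for each color:
\[
\min\ \sum_{\bfz}\mu_{\bfz}F_0(\bfz)+\sum_ew_ey_e
\quad\text{s.t.}\quad\sum_{\bfz}\mu_{\bfz}=1,\quad
y_e\ge\sum_{\bfz}\mu_{\bfz}\varphi_j(N_e(\bfz))\ \ \text{for all $e$ and }0\le j\le n.
\]
A point mass on a minimizer of $F$ shows that its value is at most $\OPT$. The dual
maximizes $\kappa$ subject to $\pi\ge0$, $\sum_j\pi_{e,j}=w_e$ for all $e$, and
\[
\kappa\le F_0(\bfz)+\sum_{e,j}\pi_{e,j}\varphi_j(N_e(\bfz))\qquad\text{for all }\bfz .
\]
The last sum is affine in the vectors $\bfz_p^v$. Up to a constant it can be
absorbed into the scores, so Lemma~\ref{lem:tree} separates the dual in polynomial
time.

We use the following consequence of the ellipsoid method
\cite[Sections 6.4--6.5]{gls}. Suppose a linear program has a finite optimum,
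polynomially many variables, constraints of polynomial bit length, and a polynomial
time oracle that returns a violated constraint. Then optimal multipliers supported
on polynomially many constraints can be computed in polynomial time. Applied to our
dual, this gives an optimal $\mu$ with polynomial support.

Let $x^0$ be the fractional code formed by the marginals of $\mu$. For a node,
convexity gives $\hat\varphi(N_u(x^0))\le\E_\mu\varphi(N_u)$. For a color,
$\hat\varphi(N_e(x^0))=\max_j\E_\mu\varphi_j(N_e)\le y_e$. Hence
$\hat F(x^0)\le\OPT$. \qed

\subsection*{A.3 Proof of Lemma~\ref{lem:structure}}
View $x^*$ as a flow that sends $x^*(p,\ell)$ from class $p$ to leaf $\ell$, and
$N_u(x^*)$ along a single arc from node $u$ to its parent. Let $H$ be the undirected
graph formed by the arcs with nonintegral flow and their endpoints. All supplies
and demands are integers, so every vertex of $H$ has degree at least $2$.

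\emph{The cycle rank of $H$ is at most $D$.} This rank is the dimension of the
space of signed circulations supported on $H$. If it exceeded $D$, some nonzero
circulation would leave all $D$ color loads unchanged. The tree arcs contain no
cycle, so this circulation is nonzero on some class arc. Add a small multiple of it
to $x^*$, with either sign. Integral arc flows do not change, and the others stay
between the same consecutive integers. Both results are feasible in
\eqref{eq:vertex}, which is impossible because $x^*$ is a vertex.

\emph{Decomposition into paths.} Consider a component of $H$ with cycle rank $r$. If
$r=1$, it is a cycle, and we mark one of its vertices. If $r\ge2$, mark its $b$
vertices of degree at least $3$. Since $\sum(\deg-2)=2r-2$, we have $b\le2r-2$. The
edges then split into $b+r-1\le3r-3$ paths, possibly closed, with marked ends and
unmarked interior vertices. In total there are at most $2D$ marked vertices and at
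most $3D$ paths. The marked classes are the exceptional ones. Every other
fractional class is interior to exactly one path.

Orient each path. Count the flow on an arc positively if the path follows the arc,
and negatively otherwise. By conservation at the interior vertices, these signed
flows are all congruent modulo $1$ to one number $\vartheta\in(0,1)$. For an
interior class $p$, let $\ell_p^0$ be the leaf before it and $\ell_p^1$ the leaf
after it. Then $x^*(p,\ell_p^1)=\vartheta$ and $x^*(p,\ell_p^0)=1-\vartheta$.

List the interior classes of the path in order. A switch is a maximal run in which
consecutive classes $p,p'$ have $\ell_p^1=\ell_{p'}^0$. The switches of one path, if
there are any, form a chain. This proves (a), with $\theta_i^*=\vartheta$ on that
chain. Let $a_i$ be the leaf $\ell^0$ of the first class of switch $i$, and $b_i$ the
leaf $\ell^1$ of its last class. The changes $t_i(\one_{\ell_p^1}-\one_{\ell_p^0})$
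telescope over the switch, which proves (b).

\emph{Links.} If switch $i$ is not last in its chain, the path continues from $b_i$
to $a_i^+\ne b_i$ inside the tree. Call this part a link. Links consist of interior
vertices, so they are simple and pairwise vertex disjoint. Each contains the parent
of $b_i$, which has depth $k-1$. There are therefore at most $\min\{n,d^{k-1}\}$
links, which proves (d).

By (b),
\[
N_u(x(\theta))-J(t)_u=N_u(x^*)+\sum_it_i\,(\one_{b_i}-\one_{a_i^+})_u .
\]
The coefficient of $t_i$ is $+1$ if the link after $i$ climbs the arc from $u$ to its
parent, $-1$ if it descends this arc, and $0$ otherwise. At most one link uses the
arc. If none does, the expression is $N_u(x^*)\in[f_u,f_u+1]$. If the link after $i$
climbs it, then $N_u(x^*)=f_u+\theta_i^*$, and the expression is $f_u+\theta_i$. If
that link descends it, then $N_u(x^*)=f_u+1-\theta_i^*$, and the expression is
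$f_u+1-\theta_i$. This proves (c). \qed

\section*{B. Proofs for the rounding}
Both lemmas are trivial when there are no switches, so assume there is at least one.

\subsection*{B.1 Proof of Lemma~\ref{lem:halve}}
A \emph{block} is a run of consecutive switches in one chain. If a block $B$ runs
from $i$ to $i'$, its indicator vector $\chi_B$ satisfies
$J(\chi_B)=\one_{a_{i'}^+}-\one_{a_i}$. We maintain a balanced $\theta=\theta^*+t$ and
a family of disjoint \emph{active} blocks. After $r$ rounds the following hold:
\begin{enumerate}
\item[(i)] there are at most $4D$ active blocks, each with at most $2^{R-r}$ switches;
\item[(ii)] $\theta$ is constant on each active block and integral outside them;
\item[(iii)] $\Phi(t)\le128rWD$.
\end{enumerate}
Start with $t=0$. A chain with $m$ switches can be divided into at most
$1+(m-1)/2^R$ blocks of size at most $2^R$. By Lemma~\ref{lem:structure}(d) and the
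choice of $R$, this gives at most $3D+D$ blocks.

In one round, introduce a variable $\tau_B\in[-\theta_B,1-\theta_B]$ for each active
block, where $\theta_B$ is the value of $\theta$ on $B$. Put
$\delta=\sum_B\tau_B\chi_B$. The vector $J(\delta)$ is a sum of at most $8D$ terms of
the form $\pm\tau_B\one_a$. Sort these terms by the leaf $a$, breaking ties
arbitrarily, and divide the list into at most $D$ consecutive groups of at most $8$
terms. Require that the coefficients in each group sum to zero, and that
$M(\delta)=0$. With the bounds on the variables, these at most $2D$ equations define
a polytope containing $0$. Choose a vertex that minimizes $\nabla\Phi(t)^\top\delta$,
and replace $t$ by $t+\delta$. The new $\theta$ is balanced.

In a prefix sum of $J(\delta)$, complete groups contribute zero, and at most one
group is incomplete. Its included and excluded parts have opposite sums, and one of
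them has at most $4$ terms. Thus $\|J(\delta)\|_*\le4$. Also
$\|J(\delta)\|_1\le8D$. Since $\nabla\Phi(t)^\top\delta\le0$, \eqref{eq:Q} gives
\[
\Phi(t+\delta)=\Phi(t)+\nabla\Phi(t)^\top\delta+2\Q(J(\delta))\le\Phi(t)+128WD .
\]
At a vertex, at most $2D$ variables lie strictly between their bounds, so at most
$2D$ blocks remain fractional. Split each of them as evenly as possible into two,
leaving a single switch as it is, and make the parts the new active blocks. This
restores (i)--(iii). After $R$ rounds, at most $4D$ switches are fractional.

The equations have integer coefficients of polynomial size. Each round therefore
multiplies a common denominator of $\theta$ by a determinant of polynomial bit
length, and the whole procedure takes polynomial time. \qed

\subsection*{B.2 Proof of Lemma~\ref{lem:exist}}
Number the switches $1,\dots,\Lambda$, chain after chain, and identify switch $i$ with
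the interval $[i-1,i)$. Step functions on $[0,\Lambda)$ are taken to be right
continuous. For a step function $\zeta$, let $\bar\zeta\in\mathbb R^\Lambda$ be its
vector of averages over the switches. Let $V(\zeta)$ be the sum of the absolute sizes
of its jumps at points interior to chains. We first show that
\begin{equation}\label{eq:tv}
\|J(\bar\zeta)\|_1\le V(\zeta)+6D\|\zeta\|_\infty .
\end{equation}
A chain with switches $j,\dots,j'$ contributes
$-t_j\one_{a_j}+\sum_{i=j}^{j'-1}(t_i-t_{i+1})\one_{a_{i+1}}+t_{j'}\one_{b_{j'}}$ to
$J(t)$. For $t=\bar\zeta$ we have
$t_{i+1}-t_i=\int_0^1(\zeta(i+s)-\zeta(i-1+s))\,ds$. So the middle terms of all
chains have total norm at most $V(\zeta)$. There are at most $6D$ end terms, and
\eqref{eq:tv} follows.

Let $\eta\in[0,1]^\Lambda$ be constant on each chain. We also regard it as a step
function. Call $\eta$ \emph{representable} if there is a step function $\zeta$ with
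values in $\{0,1\}$ such that
\begin{equation}\label{eq:rep}
V(\zeta)\le12D,\qquad M(\bar\zeta-\eta)=0,\qquad g(\bar\zeta-\eta)=0,\qquad
\|J(\bar\zeta-\eta)\|_*\le5 .
\end{equation}
An integral $\eta$ represents itself.

\medskip\noindent
\emph{Claim. If $\eta'$ is representable, and $\eta''\in\{0,1\}^\Lambda$ is constant
on each chain, then $\eta=(\eta'+\eta'')/2$ is representable.}

Let $\zeta'$ represent $\eta'$. For $\omega\in\mathbb R^{6D+1}$ with $\|\omega\|_1=1$,
divide $[0,\Lambda)$ into consecutive intervals of lengths $\Lambda|\omega_j|$, and let
$\sigma_\omega$ equal $\sgn\omega_j$ on the $j$th one. This function has at most $6D$
jumps. It is odd in $\omega$ and depends continuously on $\omega$ in $L^1$. Let
$s_\omega$ be the vector of averages of $\sigma_\omega(\zeta'-\eta'')$. That product is
bounded by $1$ in absolute value and has $V\le12D+2\cdot6D$. By \eqref{eq:tv},
$\|J(s_\omega)\|_1\le30D$.

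Let $S_1(\omega),\dots,S_{d^k}(\omega)$ be the prefix sums of $J(s_\omega)$, and put
\[
T_j(\omega)=\sgn(S_j(\omega))\,\max\{|S_j(\omega)|-5,\,0\}.
\]
Between two entries of $T$ with opposite signs, the sequence $S$ moves by more than
$10$. Its total movement is at most $30D$. So the nonzero entries of $T$ change sign
at most $3D-1$ times. Consider the map
\[
\omega\longmapsto\Big(M(s_\omega),\ g(s_\omega),\
\Big(\textstyle\sum_jj^{\,r}T_j(\omega)\Big)_{r=0}^{3D-1}\Big).
\]
It is continuous and odd on a sphere of dimension $6D$, and it has $4D+1\le6D$
coordinates. The Borsuk--Ulam theorem \cite{mat} states that every continuous odd
map from the $m$-sphere to $\mathbb R^m$ has a zero. So our map vanishes at some
$\omega$.

At this point $T=0$. Otherwise, by placing one root at each sign change, we obtain a
polynomial $P$ of degree at most $3D-1$ with $P(j)T_j>0$ whenever $T_j\ne0$. This
contradicts $\sum_jP(j)T_j=0$. Hence $\|J(s_\omega)\|_*\le5$.

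Define $\zeta_\pm=\eta''+\frac12(1\pm\sigma_\omega)(\zeta'-\eta'')$. At every point, one
of these functions equals $\zeta'$ and the other equals $\eta''$. Both have values in
$\{0,1\}$, and
\[
\bar\zeta_\pm-\eta=\tfrac12(\bar\zeta'-\eta')\pm\tfrac12s_\omega .
\]
So both satisfy the last three conditions in \eqref{eq:rep}. Inside a chain, at a
point where $\sigma_\omega$ does not jump, their absolute jumps add up to that of
$\zeta'$. At a jump of $\sigma_\omega$ they add up to at most $2$. Thus
$V(\zeta_+)+V(\zeta_-)\le24D$, and one of the two represents $\eta$. This proves the
claim.

\medskip
Suppose the entries of $\eta$ are multiples of $2^{-m}$, with $m\ge1$. Set
$\eta''_i=1$ if $\eta_i\ge1/2$, and $\eta''_i=0$ otherwise. The entries of
$\eta'=2\eta-\eta''$ lie in $[0,1]$ and are multiples of $2^{-(m-1)}$. By induction,
every dyadic $\eta$ that is constant on each chain is representable. For a
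representing function $\zeta$, the vector $\theta=\bar\zeta$ has at most $12D$
fractional entries, since each needs a jump inside its switch. By \eqref{eq:tv}, it
also satisfies $\|J(\theta-\eta)\|_1\le18D$.

These two properties and the last three conditions in \eqref{eq:rep} are closed
conditions on $(\theta,\eta)$. Let $\eta$ tend to $\theta^*$, and pass to a subsequence
along which $\theta$ converges. The limit is balanced and has at most $12D$ fractional
entries. With $t=\theta-\theta^*$, it satisfies $g(t)=0$, $\|J(t)\|_*\le5$ and
$\|J(t)\|_1\le18D$. By \eqref{eq:Q}, $\Phi(t)\le4W\cdot5\cdot18D=360WD$. \qed

\section*{C. Proofs for hardness}
We reduce from the following problem \cite[Section 2.1]{feige}. A formula has $\nu$
variables and $5\nu/3$ clauses. Each clause has three literals on distinct
variables, and each variable occurs in exactly five clauses. For some constant
$\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from \emph{far}
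formulas, in which every assignment falsifies at least a $\delta_0$ fraction of the
clauses. We may assume that $\nu$ is larger than any given constant.

Index the occurrences of a variable $X$ by $j\in\mathbb Z_5$. Let $b(X,j)\in\{0,1\}$ be
the value of $X$ that falsifies the $j$th occurrence. Sums involving $j$ are taken
modulo $5$. Both reductions use the following fact.
\begin{quote}
$(*)$ If $b_0,\dots,b_4\in\{0,1\}$ and the five residues $j+b_j$ are distinct, then all
$b_j$ are equal.
\end{quote}
Indeed, $b_j=1$ forces $b_{j+1}=1$.

\subsection*{C.1 Proof of Lemma~\ref{lem:hard1}}
Choose incomparable scopes $S,S'\subseteq[h]$, and levels $v\in S\setminus S'$ and
$v'\in S'\setminus S$. At every other level, confine all classes to one common value.
Call the symbols at level $v$ \emph{rows}, those at level $v'$ \emph{columns}, and a pair
of them a \emph{cell}. Up to a constant, the penalty then charges each unordered pair of
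classes $2\rho$ for sharing a row, $2\gamma$ for sharing a column, and a further
$2\kappa$ for sharing a cell. These constants depend only on the weights. They are
positive because of the scopes $S$, $S'$ and $[h]$, respectively.

Let $d=10\nu$. The rows are the pairs $(X,j)$ and the pairs $(C,i)$, where $C$ is a
clause and $i\in[3]$. The columns are the triples $(X,j,b)$ with $b\in\{0,1\}$. We create
the following \emph{active} classes, each with a set of cells called its \emph{options}.
\begin{itemize}
\item For each occurrence, a class $P_{X,j}$. For $b=0,1$ it has the option with row
$(X,j+b)$ and column $(X,j,b)$.
\item For each clause, a class $P_C$. If the $i$th literal of $C$ is the occurrence
$(X,j)$, it has the option with row $(C,i)$ and column $(X,j,b(X,j))$.
\end{itemize}
Confine each active class to the rows and columns of its options. A cell that it can
then use, but that is not one of its options, is \emph{stray}. No stray cell is an option
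of any class. To see this, note that an option in column $(X,j,b)$ lies in row $(X,j+b)$
or in the clause row of the occurrence $(X,j)$. A stray cell in that column lies in row
$(X,j+1-b)$ or in the clause row of a different occurrence.

Add one \emph{blocker} class confined to each stray cell. Give each active class the score
$2\rho m$ for an allowed row containing $m$ blockers, and $2\gamma m$ for an allowed column
containing $m$ blockers. All other allowed symbols have score zero. These scores cancel
the row and column penalties between active classes and blockers. So, for a computable
constant $K$, the quantity $F-K$ is the sum of the penalties between active classes, plus
$2\kappa$ for each active class on a stray cell. A \emph{violation} is an active class on a
stray cell, or a pair of active classes sharing a row or a column. Each violation costs at
least $2\min\{\rho,\gamma,\kappa\}$, and $F=K$ if there is none.

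Given a satisfying assignment, let $P_{X,j}$ take the option whose $b$ is the value of $X$,
and let $P_C$ take the option of a true literal. There is no violation, so $\OPT=K$.

Now take any codes that respect the lists. Call $X$ \emph{good} if its five classes use
options in distinct rows. By $(*)$ they use the same $b$, which we assign to $X$. Assign
the other variables arbitrarily. A variable that is not good has a violation among its own
classes, and it lies in five clauses. If a falsified clause $C$ has only good variables,
then $P_C$ is on a stray cell or shares a column with some $P_{X,j}$. So the number of
falsified clauses is at most five times the number of violations. For a far formula there
are at least $\delta_0\nu/3$ violations, and
\[
\OPT\ge K+\min\{\rho,\gamma,\kappa\}\,\delta_0\,d/15 .
\]
An estimate with error less than half of this gap distinguishes the two cases. \qed

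\subsection*{C.2 Proof of Lemma~\ref{lem:hard2}}
Here a \emph{row} is a node at depth $k-1$, and a \emph{column} is a symbol at level $k$.
Every class will be confined to exactly $k_s$ columns, so it chooses only its row. All
allowed symbols have score zero. A \emph{collision} is a pair of classes in the same row
with a common column. Each collision adds at least $2\alpha_k$ to the sibling penalty at
level $k$, and this penalty is zero if there is no collision.

\emph{One copy.} Use seven rows, named by the elements of $\mathbb Z_5$ and two more labels
$A$ and $B$. Use one column for each variable, each clause and each occurrence. For an
occurrence $(X,j)$ in a clause $C$, create two classes:
\begin{itemize}
\item $P_{X,j}$, with columns $X$ and $(X,j)$, and allowed rows $j$ and $j+1$;
\item $P'_{X,j}$, with columns $C$ and $(X,j)$, and allowed rows $j+b(X,j)$, $A$ and $B$.
\end{itemize}
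Give each class $k_s-2$ further columns of its own. The copy uses at most $10k_s\nu$
columns.

Given a satisfying assignment, put $P_{X,j}$ in row $j+b$, where $b$ is the value of $X$. In
each clause, put the class $P'_{X,j}$ of one true literal in row $j+b(X,j)$, and the other two
in rows $A$ and $B$. There is no collision.

Conversely, take any choice of allowed rows, and call $X$ good if there is no collision in
column $X$. By $(*)$, its classes $P_{X,j}$ lie in rows $j+b$ for a single $b$, which we assign
to $X$. Assign the other variables arbitrarily. Consider a falsified clause $C$ whose
variables are good. Either there is a collision in column $C$, or one of its three classes
$P'_{X,j}$ lies in row $j+b(X,j)$ and collides with $P_{X,j}$. As in Section C.1, a far formula
forces at least $\delta_0\nu/3$ collisions.

\emph{Filling the tree.} Let $d=70k_s\nu$. Divide the symbols at level $k-1$ into sets of seven.
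A prefix in $[d]^{k-2}$ and one such set determine a \emph{group} of seven rows. In each group
place seven copies on disjoint sets of columns. Identify their row names with the rows of the
group by the seven cyclic shifts of a fixed order. The allowed rows of a class share their
first $k-2$ symbols, so they can be enforced by lists. There are $d^{k-1}$ copies, and classes
in different copies never collide. The instance has polynomial size because $k$ and $k_s$ are
fixed.

On codes that respect the lists, the penalties at levels $v\le k-2$ and the orthogonality
penalty at level $k$ are constant. At level $k-1$, the total load of each group of rows is
fixed, and so is the total load of each set of seven symbols. By convexity of $\varphi$, the
penalties at this level are at least their values when each total is divided equally. Let $K$
be the sum of these values and the constant terms. Then $F$ is at least $K$ plus $2\alpha_k$
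times the number of collisions.

If the formula is satisfiable, use the same collision-free solution in every copy. The cyclic
shifts give all rows the same load, and hence all symbols at level $k-1$ the same load. So
$\OPT=K$. If the formula is far, then
\[
\OPT\ge K+2\alpha_k\,d^{k-1}\,\frac{\delta_0\nu}{3}=K+\frac{\alpha_k\delta_0}{105\,k_s}\,d^k .
\]
Again an estimate with error less than half of the gap distinguishes the two cases. \qed

\end{document}
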